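\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Optimal Sequential Gradient Coding: Load, Storage and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential gradient coding, $n$ workers compute a stream of gradients, each within $T$ rounds of its arrival. Krishnan, Ebrahimi and Khisti studied this problem when every $W$ consecutive rounds contain at most $\lambda$ distinct stragglers, with bursts of length at most $B<W$. They proved a lower bound $L^*$ on the computational load, and gave a scheme with delay $W-2+B$ whose load can be almost $2L^*$. We close this gap. Our first scheme gives recent stragglers a smaller share of each new gradient and lets every worker serve its own queue. It achieves load exactly $L^*$ with delay $B+1$, for all $n$, $\lambda$ and $W>B$. More generally, it achieves the smallest possible load for every data placement, which yields the exact trade-off between load and storage. The same scheme meets the lower bound for the arbitrary straggler model. We show that delay $B+1$ is necessary for load $L^*$ in three regimes, including large clusters in which a constant fraction of the workers may straggle. Our second scheme, together with a new lower bound, determines the optimal load at every delay when $B=1$.
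\end{abstract}

\section{Introduction}

We consider a master that uses $n$ workers to compute gradients $g(1),\ldots,g(J)$ over a data set. Work on $g(t)$ can begin in round-$t$ and must end by round-$(t+T)$. In each round some workers, called stragglers, return nothing. The aim is to minimize the \emph{normalized load} $L$, the fraction of one full gradient computation that a worker is asked to perform in a round. Without stragglers, $L=1/n$. For $T=0$ and $\lambda$ stragglers, Gradient Coding (GC) \citep{gc} achieves the optimal load $(\lambda+1)/n$.

\citet{sgc} showed that a positive delay helps greatly. In their $(B,W,\lambda)$-bursty model, any $W$ consecutive rounds contain at most $\lambda$ distinct stragglers, and bursts last at most $B$ rounds. Let $B<W$, $\lambda<n$ and $\beta\triangleq B/(W-1+B)$. Their main scheme, Multiplexed-Sequential Gradient Coding (M-SGC), has delay $W-2+B$. Its load (their Prop.~3.2) and their lower bound for all finite delays (their Theorem~F.1) can be written as
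\begin{equation}\label{eq:known}
L_{\text{M-SGC}}=\frac1n\Big(1+\frac{\beta\lambda}{\lambda+1-\beta\lambda}\Big),
\qquad
L^*\triangleq\frac{1}{n-\beta\lambda}=\frac1n\Big(1+\frac{\beta\lambda}{n-\beta\lambda}\Big).
\end{equation}
These differ whenever $1\le\lambda\le n-2$. Their ratio approaches $2$ when $W=B+1$ and $1\ll\lambda\ll n$, which is the regime of the experiments in that paper. This leaves the question: \emph{what is the optimal load, and how much storage and delay does it require?} We show that the optimal load is $L^*$, that fewer than two copies of the data suffice, and that the delay need not grow with $W$.

\subsection{Summary of contributions}

\begin{itemize}
\item Our main scheme, Throttled-Queue-Sequential Gradient Coding (TQ-SGC, Sec.~\ref{sec:tq}), achieves the optimal load for \emph{every} data placement (Theorem~\ref{thm:placement}). Its delay is $B+1$ when $B<W$. It tolerates a straggler model that contains both the bursty and the arbitrary models of \citet{sgc}.

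\item We determine the optimal load for every storage budget (Theorem~\ref{thm:storage}). In particular, $L^*$ is achievable, and we find the least storage that achieves it. For $W\ge3$ and $2\le\lambda\le n-2$, TQ-SGC has a strictly smaller load than M-SGC with no more delay, storage or communication (Remark~\ref{rem:compare}).

\item We prove that load $L^*$ requires delay $B+1$ in three regimes (Theorem~\ref{thm:delay}).

\item For $B=1$, we determine the optimal load at every delay (Theorem~\ref{thm:unit}). The case $T=1$ needs a second scheme, Unit-Delay-Sequential Gradient Coding (UD-SGC, Sec.~\ref{sec:ud}), and a lower bound stronger than $L^*$. This covers $(B,W)=(1,2)$, the only case in which M-SGC has a smaller delay than TQ-SGC.

\item The lower bound of \citet{sgc} for the remaining case $B=W$ is also tight (Sec.~\ref{sec:persistent}).
\end{itemize}

\subsection{Related work}

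The setting, the bursty and arbitrary models, the bound $L^*$ and the periodic straggler pattern behind it are taken from \citet{sgc}. So is the idea of letting a worker reattempt its own failed computations. To our knowledge, M-SGC has the smallest load previously known for this problem. Earlier, \citet{seqmat} used coding across rounds for matrix multiplication, where the data themselves can be coded, and \citet{packet} studied sequential gradient coding when the losses occur in communication. The recent pipelined scheme of \citet{pipelined} also spreads work over rounds, but it reuses stale partial gradients and so recovers each gradient only approximately. We require exact recovery.

Several of our tools are known. Adapting assignments to observed straggling appears in \citet{s2c2} and \citet{dynamic}. Dividing one job among machines of known speeds under a fixed placement is studied in elastic computing \citep{woolsey,huang}. Placing a chunk on every $r$-subset of the nodes is familiar from coded caching \citep{man}. \citet{partial} use this placement, and the averaging argument in our Lemma~\ref{lem:avg}, for partial recovery of a single gradient. Bounding delay through a busy period is standard in network calculus \citep{cruz}. Our main new ingredient is a throttling rule that reduces the online problem with deadlines to one static assignment problem per job, with no loss in load.

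\section{Sequential gradient coding setting}

We use the setting of \citet{sgc} and also keep track of storage. Let $[a:b]$ denote the set of integers from $a$ to $b$, and let $a^+\triangleq\max\{a,0\}$. The data set has $d$ points, and \emph{job-$t$} is the computation of $g(t)$. A \emph{unit} is a pair consisting of a job and a data point. It stands for the corresponding partial gradient and has \emph{size} $1/d$, so each job has size $1$.

\emph{Data placement}: The placement is fixed in advance. For a nonempty set $A\subseteq[0:n-1]$ of workers, let $x_A$ be the fraction of the data stored by exactly the workers in $A$. Then $x(U)\triangleq\sum_{A\subseteq U}x_A$ is the fraction stored nowhere outside $U$. A placement meets the \emph{storage budget} $R\in[1,n]$ if each worker stores at most a fraction $R/n$ of the data. Storage is unrestricted unless a budget is mentioned.

\emph{Tasks and normalized load}: In round-$t$ the master knows the stragglers of all earlier rounds. It gives each worker a \emph{task}, which is a set of units of jobs in $[1:t]$ whose data points the worker stores. The scheme has load $L$ if all tasks have size at most $L$. A non-straggler returns a function of the partial gradients in its task. The task of a straggler is lost.

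\emph{Decoding}: A unit is \emph{processed} once it has been in the task of a non-straggler. The master must output $g(t)$ by the end of round-$(t+T)$. Partial gradients are arbitrary vectors, so every unit of job-$t$ must be processed by then. Our lower bounds use no other property of the code. In our schemes, workers return sums over pieces of a job, and the master adds one copy of each piece.

\emph{Achievability}: A scheme tolerates a straggler model if it meets all deadlines, for every $J$ and every pattern in the model. Our constructions have rational parameters. As in \citet{sgc}, we assume that the data can be divided in the stated proportions, i.e., that $d$ is a multiple of a suitable integer independent of $J$. Dummy jobs may be appended, so we assume that a job arrives in every round.

\subsection{Straggler models}

Let $1\le\lambda\le n$. Rounds outside $[1:J+T]$ have no stragglers. The first two models are those of \citet{sgc}.

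\emph{$(B,W,\lambda)$-bursty model}: Any $W$ consecutive rounds contain at most $\lambda$ distinct stragglers. Two straggling rounds of the same worker never differ by a number in $[B:W-1]$.

\emph{$(N,W',\lambda)$-arbitrary model}: Any $W'$ consecutive rounds contain at most $\lambda$ distinct stragglers, and at most $N$ straggling rounds of each worker.

Except in Sec.~\ref{sec:persistent}, we fix $B\ge1$ and $W\ge2$, and write
\[
P\triangleq W-1+B,\qquad \beta\triangleq B/P.
\]
Throughout, $h\triangleq n-\lambda$. By \emph{the bursty model} we mean the $(B,W,\lambda)$-bursty model with $B<W$. By \emph{the arbitrary model} we mean the $(B,P,\lambda)$-arbitrary model, where $B\ge W$ is allowed. Every pair $1\le N<W'$ arises in this way, and the lower bound for that model in \citet[Theorem~F.2]{sgc} is again $L^*$.

\emph{Budget model}: Any $W$ consecutive rounds contain at most $\lambda$ distinct stragglers. Any $P$ consecutive rounds contain at most $B$ straggling rounds of each worker.

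\begin{lem}\label{lem:models}
Every pattern in the bursty model or in the arbitrary model is in the budget model.
\end{lem}

\begin{proof}
For the arbitrary model, use $W\le P$. For the bursty model, fix a worker and $P$ consecutive rounds, and let $a$ be its first straggling round among them. Each later one belongs to a pair $\{a+j,\,a+j+W-1\}$ with $j\in[1:B-1]$. The two rounds in a pair differ by $W-1$, so the worker straggles in at most one of them.
\end{proof}

\section{Sequential gradient coding schemes}

\subsection{Preliminaries: Partial replication}

A uniformly random set of $\lambda$ workers contains a given set of $r$ workers with probability
\[
p_r\triangleq\binom{\lambda}{r}\Big/\binom nr=\binom{n-r}{h}\Big/\binom nh,\qquad r\in[0:n].
\]
Let $\varphi$ be the piecewise linear function on $[0,n]$ that interpolates the values $\varphi(r)=p_r$. If $h=0$, then $\varphi\equiv1$. Otherwise
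\begin{equation}\label{eq:diff}
p_r-p_{r+1}=\binom{n-r-1}{h-1}\Big/\binom nh,
\end{equation}
which is nonnegative and nonincreasing in $r$. Hence $\varphi$ is nonincreasing and convex. For $n\ge 2$,
\begin{equation}\label{eq:phi}
\varphi(1+\theta)=\frac\lambda n\Big(1-\frac{\theta h}{n-1}\Big),\qquad 0\le\theta\le1.
\end{equation}

\begin{lem}[cf.\ \citealp{partial}]\label{lem:avg}
Suppose each item of a finite collection is given to a set of workers, possibly empty, and these sets have average size at most $R\le n$. Then for some set $U$ of $\lambda$ workers, at least a fraction $\varphi(R)$ of the items is given to no worker outside $U$.
\end{lem}

\begin{proof}
For a random $U$, an item given to $r$ workers has this property with probability $\varphi(r)$. Apply Jensen's inequality and the monotonicity of $\varphi$.
\end{proof}

\subsection{Throttled-queue-sequential gradient coding (TQ-SGC) scheme}\label{sec:tq}

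M-SGC assigns a fixed part of every job to $\lambda+1$ workers. In TQ-SGC, each unit is assigned to only one worker, who keeps it until it is processed. Replicated storage serves only to steer \emph{new} jobs away from workers who have fallen behind. We give an example before the general scheme.

\subsubsection{Example}

\emph{Data placement}: Take $\{n=4,B=2,W=3,\lambda=2\}$, the parameters used to illustrate M-SGC in \citet{sgc}. Each worker has a private chunk of size $1/8$. Each of the six pairs of workers has a common chunk of size $1/12$. A worker therefore stores $3/8$ of the data.

\emph{Splitting a job}: In each round the master \emph{throttles} two workers, including all who straggled in the last three rounds. It then splits the new job into four \emph{shares}. Private chunks go to their owners. A chunk common to a throttled and an unthrottled worker goes to the unthrottled one. The other two common chunks are halved between their holders. A throttled worker receives $\frac18+\frac1{24}=\frac16$, and an unthrottled worker receives $\frac18+\frac1{24}+\frac2{12}=\frac13$.

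\emph{Serving the queues}: In every round, each worker attempts the oldest $1/3$ of work in its queue. The table follows a worker who is unthrottled in round-$1$ and straggles in rounds $1,2,5,6$.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
Round $t$ &1&2&3&4&5&6&7&8\\
\midrule
Share of job-$t$ &$1/3$&$1/6$&$1/6$&$1/6$&$1/6$&$1/6$&$1/6$&$1/6$\\
Jobs whose shares are returned &--&--&1&2, 3&--&--&4, 5&6, 7\\
\bottomrule
\end{tabular}
\end{center}
Job-$4$ has delay $3$, and Theorem~\ref{thm:placement} shows that this is the worst case. The load is $1/3=L^*$. M-SGC has the same delay and storage, and load $3/8$.

\subsubsection{General scheme}

\emph{Design parameters}: The scheme accepts any placement $x$. Its load and delay are
\begin{equation}\label{eq:Lx}
L(x)\triangleq\max_{U\ne\emptyset}\frac{x(U)}{c(|U|)},\quad\text{where } c(u)\triangleq u-\beta\min\{u,\lambda\},
\qquad
T_0\triangleq B+\Big\lceil\frac{B}{W-1}\Big\rceil.
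\end{equation}
Note that $T_0=B+1$ whenever $B<W$.

\emph{Task assignment}: Each worker has a first-in-first-out queue, initially empty. Algorithm~\ref{alg:tq} describes one round, with $L=L(x)$.

\begin{algorithm}[H]
\caption{Round-$t$ of TQ-SGC}\label{alg:tq}
\begin{algorithmic}[1]
\State Choose a set $F_t$ of $\lambda$ workers that contains all stragglers of rounds $[t-W:t-1]$.
\State Give each worker in $F_t$ the quota $(1-\beta)L$, and each other worker the quota $L$.
\State Partition job-$t$ into $n$ shares, so that each worker stores the data of its share and the share does not exceed its quota.
\State Pad each share with dummy units up to the quota, and append it to the worker's queue.
\State Each worker attempts the initial part of its queue of size $L$ (the whole queue, if it is smaller).
\State Each non-straggler returns one sum per job and removes the attempted units from its queue.
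\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimal load for every placement]\label{thm:placement}
For every placement $x$, TQ-SGC tolerates the budget model with load $L(x)$ and delay $T_0$. Conversely, every scheme with placement $x$ and finite delay that tolerates the bursty, the arbitrary or the budget model has load at least $L(x)$.
\end{thm}

The proof is in Appendix~\ref{app:placement}. The main point is that a burst of $k\le B$ rounds throttles a worker for at least $W-1+k$ rounds. This spares it at least $\beta(W-1+k)L\ge kL$ of new work, which covers what the burst cost. Optimizing over placements gives our main result, proved in Appendix~\ref{app:storage}.

\begin{thm}[Load-storage trade-off]\label{thm:storage}
Consider the bursty, the arbitrary or the budget model, any finite delay $T\ge T_0$, and a rational storage budget $R\in[1,n]$. The minimum load is
\begin{equation}\label{eq:tradeoff}
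\max\Big\{L^*,\ \frac{\varphi(R)}{(1-\beta)\lambda}\Big\},
\end{equation}
and TQ-SGC achieves it with delay $T_0$. With unrestricted storage, the minimum load is $L^*$. If $B<W$ and $\lambda<n$, then load $L^*$ is achievable if and only if $R\ge R^*$, where
\[
R^*\triangleq1+\frac{\beta(n-1)}{n-\beta\lambda}<2.
\]
\end{thm}

The next theorem, proved in Appendix~\ref{app:delay}, shows that the delay cannot be reduced in general.

\begin{thm}[Optimal delay]\label{thm:delay}
A scheme that tolerates the bursty model with load $L^*$ has delay at least $B+1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $B=1$ and $1\le\lambda\le n-2$;
\item[(b)] $2\le\lambda\le n-2$, and the scheme meets the storage budget $R^*$;
\item[(c)] $\epsilon n\le\lambda\le(1-\epsilon)n$ for some $\epsilon>0$, and $n$ is sufficiently large in terms of $B$, $W$ and $\epsilon$.
\end{enumerate}
\end{thm}

\begin{remark}[Comparison with M-SGC]\label{rem:compare}
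Let $B<W$ and $1\le\lambda\le n-2$, so that $L^*<L_{\text{M-SGC}}$.

\emph{Delay}: We have $T_0=B+1\le W-2+B$ for all $W\ge3$.

\emph{Storage}: In M-SGC each worker stores a fraction $L_{\text{M-SGC}}$ of the data. Its budget is thus $1+\theta$ with $\theta=\beta\lambda/(\lambda+1-\beta\lambda)<1$. Cross-multiplying shows that $R^*\le1+\theta$ exactly when $\beta\lambda\ge1$. Moreover, $(1-\beta)nL_{\text{M-SGC}}=1-\theta/\lambda$. By \eqref{eq:phi}, the load \eqref{eq:tradeoff} at $R=1+\theta$ is therefore below $L_{\text{M-SGC}}$ exactly when $h/(n-1)>1/\lambda$. This is equivalent to $(\lambda-1)(h-1)>0$, i.e., to $\lambda\ge2$.

\emph{Communication}: An M-SGC worker returns $P$ vectors per round. In TQ-SGC, padded shares have size at least $L/2$, so a worker returns at most three vectors. If $P=2$, all padded shares and tasks have sizes that are multiples of $L/2$, and it returns at most two.
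\end{remark}

\subsection{Unit-delay-sequential gradient coding (UD-SGC) scheme}\label{sec:ud}

Let $B=1$ and $1\le\lambda\le n-2$. The three straggler models now coincide. Every worker stores the whole data set.

\emph{Design parameters}: The delay is $1$ and the load is $L=L_{\text{UD}}$, where
\begin{equation}\label{eq:ud}
\gamma\triangleq\max\Big\{\frac1{\lambda+1},\ \frac{\lambda h}{n(n-1)}\Big\},\qquad
b\triangleq\frac{\lambda}{n(W-1+\gamma)},\qquad
L_{\text{UD}}\triangleq\frac{1+b}{n}.
\end{equation}
We also set $z\triangleq b/(\lambda+1)$.

\emph{Scheme outline}: A worker who straggled in rounds $[t-W+1:t-1]$ cannot straggle in round-$t$. Call such a worker \emph{safe}, and let $K_t$ be the number of safe workers. The \emph{remainder} is the part of job-$(t-1)$ that is still unprocessed. In round-$t$ the master applies the first rule whose condition holds.
\begin{enumerate}
\item[(R1)] $K_t=0$ and $\lambda^2<n$. Cut the remainder into $n$ pieces of size at most $z/n$. As in GC, give piece-$i$ to workers $i,\ldots,i+\lambda \pmod n$. Split job-$t$ evenly among all workers.
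\item[(R2)] $K_tL\ge b$. Split the remainder among the safe workers. Fill the unused capacity of all workers with distinct units of job-$t$, until the capacity or the job is exhausted.
\item[(R3)] $K_tL<b$. Split the remainder among the safe workers. The other $m=n-K_t$ workers take job-$t$. A part of size $mL-1=b-K_tL$ is cut into $\binom m2$ equal pieces, one for each pair of these workers, and both members of the pair attempt it. The rest of the job is split evenly among the $m$ workers.
\end{enumerate}
Workers return a separate sum for each piece, so this scheme uses more communication than TQ-SGC. The two terms in $\gamma$ correspond to two uses of spare capacity: protecting an old remainder fully, as in (R1), and protecting the new job partially, as in (R3).

\begin{thm}[Load-delay trade-off for $B=1$]\label{thm:unit}
Let $W\ge2$ and $1\le\lambda\le n-2$. With unrestricted storage, the minimum load for the $(1,W,\lambda)$-bursty model is
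\[
\frac{\lambda+1}{n}\ \text{ if } T=0,\qquad
L_{\mathrm{UD}}\ \text{ if } T=1,\qquad
L^*=\frac{W}{nW-\lambda}\ \text{ if } 2\le T<\infty.
\]
UD-SGC achieves the minimum for $T=1$, and $L_{\mathrm{UD}}>L^*$.
\end{thm}

The case $T=0$ is due to \citet{gc}. The proof is in Appendix~\ref{app:unit}. For $W=2$ we have $b<\lambda/n\le\lambda/(\lambda+2)=nL_{\text{M-SGC}}-1$. Thus UD-SGC has a strictly smaller load than M-SGC at the same delay.

\subsection{Persistent stragglers}\label{sec:persistent}

It remains to treat the $(W,W,\lambda)$-bursty model, which is also the $(W,W,\lambda)$-arbitrary model, with $\lambda<n$. Here $\lambda$ workers may straggle forever, so the load is at least $1/h$ \citep{sgc}. M-SGC does not apply to this model.

\begin{prop}\label{prop:persistent}
If $W\ge2$, load $1/h$ is achievable with delay $h(n+h+1)$. If $W=1$, then for every $T$, load $1/h+(\lambda/n)^T$ is achievable with delay $T$.
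\end{prop}

The proof is in Appendix~\ref{app:persistent}.

\section{Comparison of coding schemes}

Table~\ref{tab:compare} evaluates the formulas for $n=256$ and $\lambda=27$. The first block uses the parameters that \citet{sgc} selected for M-SGC in their main experiment. There, the load falls by $43\%$ at the same delay. With one more round of delay it falls by $45\%$, and the storage falls by $21\%$. In the second block, TQ-SGC improves load, storage and delay together.

\begin{table}[H]
\centering
\caption{Delay, load and storage under the $(B,W,27)$-bursty model with $n=256$}\label{tab:compare}
\begin{tabular}{llccc}
\toprule
$(B,W)$ & Scheme & Delay $T$ & Load $nL$ & Storage $R$\\
\midrule
$(1,2)$ & M-SGC & 1 & 1.931 & 1.931\\
 & UD-SGC & 1 & 1.096 & unrestricted\\
 & TQ-SGC & 2 & 1.056 & 1.526\\
\midrule
$(3,6)$ & M-SGC & 7 & 1.566 & 1.566\\
 & TQ-SGC & 4 & 1.041 & 1.389\\
\bottomrule
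\end{tabular}
\end{table}

These figures are worst-case guarantees, and we have not measured run times. Our placement at $R^*$ has $n+\binom n2$ chunks, against $nP$ for M-SGC, so for large $n$ it needs a finer division of the data.

\section{Conclusion}

The lower bounds of \citet{sgc} on the load of sequential gradient coding are tight. For bursts shorter than the window, a rule that throttles recent stragglers achieves the optimal load for every placement and every storage budget, with delay $B+1$. For $B=1$ and unrestricted storage, the optimal load is known at every delay. We leave open the exact load at delays below $T_0$ when $B\ge2$ or when storage is limited.

\appendix

\section{Proof of Theorem~\ref{thm:placement}}\label{app:placement}

Fix a pattern in the budget model, and let $L=L(x)$ and $T=T_0$.

\emph{The shares exist}: The set $F_t$ exists because rounds $[t-W:t-1]$ contain at most $\lambda$ distinct stragglers. Take $d$ such that $dL$ and $d(1-\beta)L$ are integers. Replace each worker by as many slots as there are units in its quota, and join each data point to all slots of the workers that store it. Let $X$ be a nonempty set of data points, and let $U$ be the set of workers that store some point of $X$. Then
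\[
|X|\le d\,x(U)\le dL\,c(|U|)\le dL\big(|U|-\beta|U\cap F_t|\big).
\]
The right side is the number of slots adjacent to $X$. By Hall's marriage theorem, the data points can be matched to distinct slots. This gives the shares.

\emph{Counting straggling rounds}: Fix a worker. We first show that
\begin{equation}\label{eq:count}
\text{any $m$ consecutive rounds contain at most $\beta(m+W-1)$ of its straggling rounds.}
\end{equation}
Write $m=aP+r$ with $0\le r<P$. The number of straggling rounds is at most $aB+\min\{r,B\}$. Now $aB=\beta aP$, and
\[
\min\{r,B\}\le\beta r+(1-\beta)B=\beta(r+W-1).
\]
This proves \eqref{eq:count}.

Let $S$ be any finite set of straggling rounds of this worker, and let $E(S)\triangleq\bigcup_{v\in S}[v+1:v+W]$. The worker is in $F_u$ for every $u\in E(S)$. We claim that
\begin{equation}\label{eq:shadow}
|S|\le\beta\,|E(S)|.
\end{equation}
Consider a maximal interval $[u_1:u_2]$ of $E(S)$. The rounds $v\in S$ with $[v+1:v+W]\subseteq[u_1:u_2]$ lie in $[u_1-1:u_2-W]$. This interval has $u_2-u_1+2-W$ rounds, so by \eqref{eq:count} there are at most $\beta(u_2-u_1+1)$ such $v$. Each $v\in S$ is counted for exactly one maximal interval. Summing over the maximal intervals gives \eqref{eq:shadow}.

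\emph{The deadlines are met}: Suppose that part of the worker's padded share of job-$t$ is still in its queue at the end of round-$(t+T)$. Let $s\in[1:t]$ be the largest index such that the queue is empty at the end of round-$(s-1)$. It exists because the queue starts empty. Let $S$ be the set of the worker's straggling rounds in $[s:t+T]$, and let $y$ be the number of $u\in[s:t]$ for which the worker is in $F_u$.

At the end of each round $v\in[s:t+T]$, the queue contains a unit of some job in $[s:t]$. For $v<t$ this follows from the choice of $s$, and for $v\ge t$ from our supposition. Hence each non-straggling round in $[s:t+T]$ removes work of size exactly $L$, all of it from jobs in $[s:t]$. The padded shares of these jobs have total size $L(t-s+1-\beta y)$, and some of this work is left. Therefore
\[
L\,(t+T-s+1-|S|)<L\,(t-s+1-\beta y),
\]
that is, $|S|>T+\beta y$.

On the other hand, $E(S)\subseteq[s:t+T+W]$, and at most $y$ of its elements lie in $[s:t]$. By \eqref{eq:shadow},
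\[
|S|\le\beta y+\beta(T+W)\le\beta y+T.
\]
The last step holds because $T\ge BW/(W-1)=\beta W/(1-\beta)$. This is a contradiction. So all shares of job-$t$ are returned by the end of round-$(t+T)$. Each unit is returned exactly once, and the master obtains $g(t)$ by addition.

\emph{Converse}: We apply the periodic pattern of \citet{sgc} to a subset of the workers. Fix a nonempty set $U$. Let $\min\{|U|,\lambda\}$ fixed members of $U$ straggle in all rounds congruent to $1,\ldots,B$ modulo $P$. Any $P$ consecutive rounds contain at most $B$ such rounds. Two such rounds differ by at most $B-1$ or by at least $W$. Hence the pattern lies in each of the three models.

Consider a scheme with load $L$ and finite delay $T$. In one period of $P$ rounds, the workers in $U$ process work of size at most $LP\,c(|U|)$. A part of size $x(U)$ of every job can be processed only by them. Thus
\[
J\,x(U)\le\Big\lceil\frac{J+T}{P}\Big\rceil LP\,c(|U|).
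\]
Letting $J\to\infty$ gives $L\ge x(U)/c(|U|)$. \qed

\section{Proof of Theorem~\ref{thm:storage}}\label{app:storage}

By Theorem~\ref{thm:placement} and Lemma~\ref{lem:models}, it suffices to minimize $L(x)$ over the placements that meet the budget $R$.

\emph{Lower bound}: Taking $U=[0:n-1]$ in \eqref{eq:Lx} gives $L(x)\ge1/c(n)=L^*$. A data point is stored by at most $R$ workers on average. By Lemma~\ref{lem:avg}, some set $U$ of $\lambda$ workers has $x(U)\ge\varphi(R)$. Since $c(\lambda)=(1-\beta)\lambda$, the load $L(x)$ is at least \eqref{eq:tradeoff}.

\emph{An optimal placement}: For $r\in[1:n]$, let $x^{(r)}$ be the placement that divides the data evenly among all $r$-subsets of the workers. Each worker stores a fraction $r/n$, and $x^{(r)}(U)=\binom{|U|}r/\binom nr$. Let $\theta=R-\lfloor R\rfloor$ and
\[
x=(1-\theta)\,x^{(\lfloor R\rfloor)}+\theta\,x^{(\lceil R\rceil)}.
\]
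Each worker now stores a fraction $R/n$. We have $x(U)=\psi(|U|)$ for a sequence $\psi$ on $[0:n]$, which is convex because $u\mapsto\binom ur$ is convex on the nonnegative integers. Also $\psi(0)=0$, $\psi(\lambda)=\varphi(R)$ and $\psi(n)=1$.

Let $L$ be the value \eqref{eq:tradeoff}. Then $\psi(u)\le L\,c(u)$ at $u=0,\lambda,n$. The function $c$ is affine on $[0:\lambda]$ and on $[\lambda:n]$. By convexity the inequality holds for all $u$, so $L(x)\le L$.

\emph{Storage needed for $L^*$}: If $\lambda<n$, then $\varphi(n)=0$. If $\lambda=n$, the two terms in \eqref{eq:tradeoff} are equal. In both cases the minimum load at $R=n$ is $L^*$.

Now let $B<W$ and $\lambda<n$. Then $\beta\le1/2$, so $\beta(n-1+\lambda)<n$, which gives $1<R^*<2$. By \eqref{eq:phi},
\begin{equation}\label{eq:corner}
\varphi(R^*)=\frac\lambda n\Big(1-\frac{\beta h}{n-\beta\lambda}\Big)=\frac{(1-\beta)\lambda}{n-\beta\lambda}=(1-\beta)\lambda L^*.
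\end{equation}
The function $\varphi$ is nonincreasing, and strictly decreasing on $[1,2]$. Hence \eqref{eq:tradeoff} equals $L^*$ exactly when $R\ge R^*$. \qed

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

Case (a) follows from Theorem~\ref{thm:unit}, whose proof does not use the present theorem. In cases (b) and (c) we may assume $h\ge2$. Let $b^*\triangleq nL^*-1=\beta\lambda/(n-\beta\lambda)$, so that $0<b^*<1$. The tasks of a round depend only on earlier rounds, so we may choose the stragglers of a round after seeing its tasks.

\emph{Creating a backlog}: In round-$1$ only job-$1$ is available. Its units are given to at most $1+b^*$ workers on average. By Lemma~\ref{lem:avg}, there is a set $U$ of $\lambda$ workers such that the tasks of the other workers cover a part of size at most $1-\varphi(1+b^*)$. Let $U$ straggle in rounds $[1:B]$, and let nobody straggle in rounds $[B+1:P]$.

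In rounds $[2:P]$, at most $nP-B\lambda-h$ tasks succeed. Since $L^*(nP-B\lambda)=P$, the work processed in rounds $[1:P]$ has size at most $P-\delta$, where by \eqref{eq:phi}
\[
\delta\triangleq hL^*-1+\varphi(1+b^*)=b^*\,\frac{h(h-1)}{n(n-1)}>0.
\]
Call a unit of a job in $[1:P]$ \emph{old}. After round-$P$, the unprocessed old units have total size at least $\delta$.

Rounds $B$ and $P+1$ differ by $W$. So the pattern remains in the bursty model if at most $\lambda$ distinct workers straggle during $[P+1:P+B]$, in any manner, and nobody straggles afterwards. It suffices to keep one old unit unprocessed through these $B$ rounds, since its job then has delay greater than $B$.

\emph{Case (b)}: Let $\ell$ be the decreasing affine function that agrees with $\varphi$ on $[1,2]$. By \eqref{eq:diff},
\[
(p_1-p_2)-(p_2-p_3)=\binom{n-3}{h-2}\Big/\binom nh>0.
\]
Together with convexity, this gives $p_r>\ell(r)$ for all $r\ge3$.

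By Theorem~\ref{thm:placement} and \eqref{eq:corner}, every set $U'$ of $\lambda$ workers has $x(U')\le\ell(R^*)$. We average over $U'$ and use $\sum_Ax_A|A|\le R^*$ to get
\[
\sum_Ax_A\,p_{|A|}\le\ell(R^*)\le\sum_Ax_A\,\ell(|A|).
\]
Hence $x_A=0$ whenever $|A|\ge3$. Pick an unprocessed old unit. At most $2\le\lambda$ workers store its data point. Let them straggle throughout $[P+1:P+B]$.

\emph{Case (c)}: Let $k=\lfloor\lambda/B\rfloor$. Suppose that at the start of a round the unprocessed old units have size at least $q$, where $q>0$ depends only on $B$, $W$ and $\epsilon$. The tasks of the round have total size at most $nL^*<2$. So the units given to more than $4/q$ workers have size at most $q/2$.

For large $n$ we have $k-4/q\ge\epsilon n/(2B)$. A random set of $k$ workers then contains any given set of $r\le4/q$ workers with probability at least
\[
\Big(\frac{k-r}{n}\Big)^r\ge\Big(\frac{\epsilon}{2B}\Big)^{4/q}.
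\]
Hence some choice of $k$ stragglers leaves unprocessed old units of size at least
\[
q'=\frac q2\Big(\frac{\epsilon}{2B}\Big)^{4/q}>0.
\]
This again depends only on $B$, $W$ and $\epsilon$.

Since $b^*\ge\beta\epsilon$, $h/n\ge\epsilon$ and $(h-1)/(n-1)\ge\epsilon/2$, we can start from $q=\beta\epsilon^3/2\le\delta$. Apply the step in each of the $B$ rounds. This uses at most $Bk\le\lambda$ distinct stragglers and leaves an old unit unprocessed. \qed

\section{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

For $T=0$, each unit of job-$1$ must be given to at least $\lambda+1$ workers. Cyclic assignment, as in GC, achieves the resulting bound $(\lambda+1)/n$. The case $T\ge2$ is part of Theorem~\ref{thm:storage}. It remains to treat $T=1$. Write $L=L_{\text{UD}}$.

\emph{The parameters}: We have $0<b<1$. The identity $n(n-1)-\lambda(\lambda+1)h=(h-1)(n-\lambda^2)$ shows that
\[
\gamma=\frac1{\lambda+1}\ \text{ if }\lambda^2<n,\qquad
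\gamma=\frac{\lambda h}{n(n-1)}\ \text{ if }\lambda^2\ge n.
\]
Also $\gamma<h/n$, because $(\lambda+1)h-n=\lambda(h-1)>0$ and $\lambda<n-1$. From \eqref{eq:ud},
\begin{equation}\label{eq:params}
\frac\lambda n=(W-1+\gamma)\,b,\qquad
\lambda L=\frac\lambda n(1+b)=\Big(W-1+\gamma+\frac\lambda n\Big)b<Wb.
\end{equation}
Thus $(nW-\lambda)L=W(1+b)-\lambda L>W$, which proves $L>L^*$.

\emph{Lower bound}: Consider a scheme with delay $1$ and load $L'$. We let $\lambda$ workers straggle in each round $s\equiv1\pmod W$, and nobody in the other rounds. Every choice of these sets is allowed by the model.

At the start of such a round-$s$, the unprocessed units belong to jobs $s-1$ and $s$. Choose the stragglers uniformly at random, and consider an unprocessed unit that is given to $r$ workers.
\begin{itemize}
\item If it belongs to job-$(s-1)$, then $r\ge\lambda+1$, since otherwise it could miss its deadline. It is processed with probability $1\le\gamma r$.
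\item If it belongs to job-$s$, it is processed with probability $1-p_r\le h/n-\gamma+\gamma r$. For $r=0$ this holds because $\gamma<h/n$. For $r\ge1$ it follows from $1-p_1=h/n$, $p_1-p_2\le\gamma$ and the convexity of $\varphi$.
\end{itemize}
The tasks have total size at most $nL'$, and job-$s$ has size $1$. So the newly processed work has expected size at most $h/n-\gamma+\gamma nL'$. In each such round, fix a straggler set for which the size is at most this value.

Each of the other rounds processes at most $nL'$. For $J=aW$, jobs $[1:J-1]$ must be finished by round-$J$. Hence
\[
aW-1\le a\big(h/n-\gamma+\gamma nL'+(W-1)nL'\big).
\]
Letting $a\to\infty$ gives $(nL'-1)(W-1+\gamma)\ge\lambda/n$, i.e., $L'\ge L$.

\emph{Feasibility of a round}: We now analyze UD-SGC. Let $k_t$ be the number of stragglers in round-$t$. Any $W$ consecutive values $k_u$ sum to at most $\lambda$, and $K_t=\sum_{u=t-W+1}^{t-1}k_u$. In particular $k_t\le\lambda-K_t$. Let $q_t$ be the size of the unprocessed part of job-$t$ after round-$t$, with $q_0=0$. Call round-$t$ \emph{feasible} if
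\[
q_{t-1}\le K_tL,\qquad\text{or}\qquad \lambda^2<n,\ \ K_t=0\ \text{ and }\ q_{t-1}\le z.
\]
In a feasible round the applicable rule can be carried out within load $L$, and it finishes job-$(t-1)$. Under (R1), each task has size at most $((\lambda+1)z+1)/n=L$, and each piece of the remainder reaches a non-straggler. Under (R2) and (R3), the remainder fits into the tasks of the safe workers. Under (R3), $0<mL-1<1$, and each of the other tasks has size $\big(2(mL-1)+(2-mL)\big)/m=L$.

It therefore suffices to prove that every round is feasible.

\emph{Bounds for one round}: A feasible round-$t$ has the following two properties.
\begin{enumerate}
\item[(i)] $q_t\le(q_{t-1}-b)^++k_tL$.
\item[(ii)] If $q_{t-1}\le b$, then $q_t\le(W-1)b$, unless (R1) is used and $k_t=\lambda$. In that \emph{exceptional} case, $q_t=(W-1)b+z$.
\end{enumerate}
For (i), rule (R2) leaves a part of job-$t$ of size $(q_{t-1}-b)^+$ unassigned, while (R1) and (R3) assign all of it. The stragglers lose at most $k_tL$.

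For (ii), write $K=K_t$. Under (R2), property (i) and \eqref{eq:params} give
\[
q_t\le k_tL\le\lambda L-KL\le Wb-b.
\]

Next suppose that $\lambda^2<n$ and that (R1) or (R3) is used. Under (R1), $q_t=k_t/n$. If $k_t=\lambda$, this equals $(W-1)b+z$ by \eqref{eq:params}. Otherwise it is at most $(\lambda-1)/(n-1)$. Under (R3) we have $K\ge1$. A piece is lost only if all its holders straggle, so at most a fraction $k_t/m$ of each of the two parts of the job is lost. Hence
\[
q_t\le\frac{\lambda-K}{n-K}\le\frac{\lambda-1}{n-1}.
\]
In both non-exceptional cases we conclude from
\[
\frac{\lambda-1}{n-1}\le\frac{\lambda(\lambda+1)}{n(\lambda+2)}=\frac{\lambda}{n(1+\gamma)}\le(W-1)b.
\]
Here the first inequality is equivalent to $\lambda^2+\lambda\le2n$, and the last uses $W\ge2$.

Finally suppose that $\lambda^2\ge n$ and that (R3) is used. At least $m-k_t\ge h$ of the $m$ workers do not straggle. Any $h$ of them cover a part of job-$t$ of size
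\[
hL-h(h-1)\,w(m),\qquad\text{where } w(j)\triangleq\frac{jL-1}{j(j-1)}.
\]
For $2\le j<n$ we have
\[
w(j+1)-w(j)=\frac{2-(j+1)L}{(j-1)j(j+1)}>0,
\]
since $nL<2$. As $2\le h\le m\le n$, it follows that
\[
q_t\le1-hL+h(h-1)\,w(n)=\frac\lambda n-b\,\frac{\lambda h}{n(n-1)}=\frac\lambda n-b\gamma=(W-1)b.
\]
This proves (ii).

\emph{Induction}: Round-$1$ is feasible. Suppose that rounds $[1:t]$ are feasible, and let $s\in[1:t]$ be the largest index with $q_{s-1}\le b$. By (i), $q_s\le k_sL$ and
\begin{equation}\label{eq:unroll}
q_v\le q_s+L\sum_{u=s+1}^{v}k_u-(v-s)\,b\qquad\text{for all } v\in[s:t].
\end{equation}
If $t-s\le W-2$, then $q_t\le L\sum_{u=s}^tk_u\le K_{t+1}L$, so round-$(t+1)$ is feasible.

Otherwise write $t-s=W-1+j$ with $j\ge0$. Then $K_{t+1}=\sum_{u=s+j+1}^tk_u$. By \eqref{eq:unroll}, we have $q_t\le K_{t+1}L$ provided that
\begin{equation}\label{eq:goal}
q_s+L\sum_{u=s+1}^{s+j}k_u\le(W-1+j)\,b.
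\end{equation}
There are three cases.
\begin{itemize}
\item If $W\nmid j$, the left side of \eqref{eq:goal} is at most
\[
L\sum_{u=s}^{s+j}k_u\le\Big\lceil\frac{j+1}W\Big\rceil\lambda L\le\Big\lceil\frac{j+1}W\Big\rceil Wb\le(W-1+j)\,b.
\]
\item If $W\mid j$ and round-$s$ is not exceptional, then $q_s\le(W-1)b$ by (ii). Also $L\sum_{u=s+1}^{s+j}k_u\le(j/W)\lambda L\le jb$. So \eqref{eq:goal} holds.
\item If $W\mid j$ and round-$s$ is exceptional, then $\lambda^2<n$ and $k_s=\lambda$. Nobody straggles in rounds $[s+1:s+W-1]$, so \eqref{eq:unroll} gives $q_{s+W-1}\le z\le b$. The maximality of $s$ forces $t=s+W-1$. Hence $K_{t+1}=0$ and $q_t\le z$.
\end{itemize}
In every case round-$(t+1)$ is feasible. \qed

\section{Proof of Proposition~\ref{prop:persistent}}\label{app:persistent}

Every worker stores the whole data set.

\emph{The case $W\ge2$}: Let $L=1/h$. The master keeps a single queue of all unprocessed units, ordered by job. Let $\sigma_t=1$ if round-$t$ has fewer than $\lambda$ stragglers and $\sigma_t=0$ otherwise, with $\sigma_0=1$. Round-$t$ has at least $h+\sigma_t$ non-stragglers. Its tasks are taken from the front of the queue, as far as the queue reaches, in the following way.
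\begin{itemize}
\item If $\sigma_{t-1}=0$, the $h$ non-stragglers of round-$(t-1)$ cannot straggle in round-$t$, since $W\ge2$. Give disjoint pieces of size $L$ to all workers, starting with these $h$ workers.
\item If $\sigma_{t-1}=1$, give the initial piece of size $L^2$ to every worker. In addition, give the workers disjoint pieces of size $L-L^2$.
\end{itemize}
In both cases the initial part of size $L^2$ is processed, or the whole queue if it is smaller.

Let $Q_t$ be the size of the queue just after job-$t$ arrives. Suppose $Q_t\ge nL$. If $\sigma_{t-1}=0$, the work processed in round-$t$ has size at least $(h+\sigma_t)L=1+\sigma_tL$. If $\sigma_{t-1}=1$, it has size at least
\[
L^2+(h+\sigma_t)(L-L^2)=1+\sigma_tL-(h+\sigma_t-1)L^2\ge1+\sigma_tL-L.
\]
In either case $Q_{t+1}+\sigma_tL\le Q_t+\sigma_{t-1}L$. If instead $Q_t<nL$, then $Q_{t+1}+\sigma_tL\le nL+1+L$.

Since $Q_1=1$, induction gives $Q_t+\sigma_{t-1}L\le nL+1+L$ for all $t$. So job-$t$ is finished within $(nL+1+L)/L^2=h(n+h+1)$ rounds.

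\emph{The case $W=1$}: Let $\rho=\lambda/n$. In round-$(t+j)$, for $j\in[0:T-1]$, the unprocessed part of job-$t$ has size at most $\rho^j$. We split it among the $n$ workers in pieces of size at most $\rho^j/n$, so that at most $\rho^{j+1}$ remains. In round-$(t+T)$, we cut what remains into $n$ pieces of size at most $\rho^T/n$, and give each to $\lambda+1$ workers cyclically. This finishes the job. The load is at most
\[
\frac1n\sum_{j=0}^{T-1}\rho^j+\frac{\lambda+1}{n}\,\rho^T\le\frac1h+\rho^T.
\]
This completes the proof. \qed

\end{document}
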